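# The Price of Equal Norms: Minimax Attention Shift under Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

UnitNorm was designed to avoid *attention shift*, the change that a normalization layer makes to the attention matrix. We ask how small this change can be made. We use the model in which UnitNorm was analyzed, with identical queries and keys, and allow every map whose output tokens have equal norms. Shift is the mean KL divergence between attention rows, in the worst case over inputs with $L$ tokens, dimension $D$ and largest logit at most $b$.

If $D/\log^2L\to\infty$, the optimal shift tends to zero exactly when $e^b=o(L)$. It is already of order $\log L$ when $b=\kappa\log L$ for any fixed $\kappa>1$. For $D\ge\log^3L$ and $b\ge\log L$, the optimal shift is
$$\log L-2\log\log L-\Theta\!\left(\frac{\log^2L}{b}\right)+O(1).$$
Discarding the input costs at most $\log L$. In these dimensions, once $b\ge\log^2L$, the best normalization therefore saves only $2\log\log L+O(1)$. The lower bounds come from Hadamard matrices and layered expanders, and two explicit normalizations give the upper bounds.

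## 1 Introduction

| Largest input logit $b$ | Dimension | Optimal worst-case shift |
|---|---|---|
| $e^b=o(L)$ | $D/\log^2L\to\infty$ | $o(1)$ |
| $b=\log L+O(1)$ | $D\ge\log^2L$ | $\Theta(1)$ |
| $b=\kappa\log L$, fixed $\kappa>1$ | $D\ge\log^2L$ | $\Theta(\log L)$ |
| $b\ge\log L$ | $D\ge\log^3L$ | $\log L-2\log\log L-\Theta(\log^2L/b)+O(1)$ |
| unrestricted | $D\ge\log^2L$ | $\log L-2\log\log L+O(1)$ |
| unrestricted | $D\le\log^2L$ | $\log L-\Theta(\log D)+O(1)$ |

*Table 1: The best attention shift that equal-norm outputs allow, with identical queries and keys.*

Normalization layers such as LayerNorm [2] and RMSNorm [18] stabilize Transformers [15], but they also change which tokens attend to which. Huang, Kümmerle and Zhang [8] named this effect attention shift. They proved that centering can flip the signs of dot products, and proposed UnitNorm, which maps a token $\mathbf X_i\in\mathbb R^D$ to $D^{k/2}\mathbf X_i/\|\mathbf X_i\|$. On word embeddings they measured a much smaller shift for UnitNorm than for centered methods. Their theory leaves open whether a small shift can be guaranteed, by UnitNorm or by any successor.

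We keep their model of one unmasked head with identical queries and keys. Let $\mathbf X\in\mathbb R^{L\times D}$ be the input and $\tilde{\mathbf X}$ the normalized output. To absorb the factor $\sqrt D$, write $x_i=\mathbf X_i/D^{1/4}$ and $y_i=\tilde{\mathbf X}_i/D^{1/4}$. The attention matrices before and after normalization are
$$A_{ij}=\frac{e^{\langle x_i,x_j\rangle}}{\sum_l e^{\langle x_i,x_l\rangle}},\qquad \tilde A_{ij}=\frac{e^{\langle y_i,y_j\rangle}}{\sum_l e^{\langle y_i,y_l\rangle}}. \tag{1}$$
Among the metrics of [8] we use the KL divergence, averaged over rows:
$$\operatorname{Shift}(x,y)=\frac1L\sum_{i=1}^L D_{\rm KL}(A_i\,\|\,\tilde A_i). \tag{2}$$

UnitNorm produces tokens of equal norm for every $k$. So do RMSNorm and LayerNorm without their affine parameters and stabilizing $\varepsilon$. We assume only this property, and let the output and its norm depend on the whole sequence. The largest input logit is $\max_i\|x_i\|^2$, so the best guarantee at logit scale $b\in(0,\infty]$ is
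$$\Delta(L,D,b)=\sup_{\substack{x_i\in\mathbb R^D\\ \|x_i\|^2\le b}}\ \inf_{\substack{y_i\in\mathbb R^D\\ \|y_1\|=\dots=\|y_L\|}}\operatorname{Shift}(x,y). \tag{3}$$
Mapping all tokens to one vector makes $\tilde A$ uniform. Its shift is $\log L-H(A)$, where $H$ denotes mean row entropy. Hence $\Delta\le\log L$.

We make three contributions, summarized in Table 1:

1. For $D/\log^2L\to\infty$, we locate the exact threshold for vanishing shift, and show that the shift has order $\log L$ as soon as $b$ exceeds it by a constant factor.
2. We construct inputs on which every equal-norm output, of any dimension, has shift $(1-o(1))\log L$.
3. We give normalizations that match these bounds. This determines $\Delta(L,D,\infty)$ up to an additive constant for $D\ge\log^2L$.

Throughout, $L\ge3$, logarithms are natural, and $C$ is an absolute constant that may change between occurrences. Proofs are in Appendix B.

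## 2 Barriers to Faithful Normalization

### 2.1 A comparison principle

When norms are equal, $\tilde A_{ij}$ is proportional to $e^{-\|y_i-y_j\|^2/2}$. To separate a token's intended keys from the others, a normalization can enlarge all distances. But a token stays at distance zero from itself, so it eventually attends to itself. The next lemma quantifies this conflict.

Let $V,W\subset[L]$ be disjoint. A *balanced kernel* from $V$ to $W$ is a row-stochastic $V\times W$ matrix $P$ with equal column sums. Its energy on vectors $y$ is
$$\mathcal E_P(y)=\frac1{2|V|}\sum_{i\in V,\,j\in W}P_{ij}\|y_i-y_j\|^2 .$$
The *norm spread* of $y$ is $\max_i\|y_i\|^2-\min_i\|y_i\|^2$. It is zero for the outputs in (3).

**Lemma 2.1 (Kernels of similar energy force a shift).** *Let $P,Q$ be balanced kernels from $V$ to $W$, and let $\delta,\eta\in[0,1]$. Assume that $\mathcal E_P(y)\ge(1-\delta)\mathcal E_Q(y)$ for all $y$, and that $A_{ij}\ge(1-\eta)P_{ij}$ on $V\times W$. Then every output of norm spread at most $w$, in any dimension, satisfies*
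$$\frac1{|V|}\sum_{i\in V}D_{\rm KL}(A_i\|\tilde A_i)\ \ge\ (1-\delta)H(Q)-H(P)-\frac{\delta w}2-\log2-2\eta\log L .$$

To apply it, we need an input whose attention pattern $P$ has almost the energy of a more diffuse pattern $Q$.

### 2.2 Onset of attention shift

**Theorem 2.2 (Shift is unavoidable once logits reach $\log L$).** *Let $D\ge\log^2L$.*

*(a) For each $\lambda\in(0,1]$ and all $L$ large in terms of $\lambda$, we have $\Delta(L,D,\log(\lambda L))\ge10^{-8}\lambda^4$.*

*(b) For each $\kappa>1$ there is $\gamma(\kappa)>0$ such that $\Delta(L,D,\kappa\log L)\ge\gamma(\kappa)\log L$ for all $L$ large in terms of $\kappa$.*

Part (a) uses the symmetry of $\tilde A_{ij}/\tilde A_{ii}$ in $i$ and $j$. For part (b), $P$ is a tensor power of a Hadamard kernel, and $Q$ is the same kernel at a higher temperature.

### 2.3 Nearly total attention shift

With larger logits we can take $Q$ uniform and $P$ a sparse expander. We arrange the tokens in levels of geometrically decreasing size, and make each level attend to the next along a Ramanujan graph.

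**Theorem 2.3 (Layered expanders defeat every equal-norm output).** *Let $t$ be a power of $4$ with $16\le t\le\log L$, and let $D\ge t^2$. There is an input $x$ in dimension $D$ such that every output $y$ of norm spread at most $w$, in any dimension, has*
$$\operatorname{Shift}(x,y)\ \ge\ \log L-2\log t-\frac{22(\log L+w)}{t}-C. \tag{4}$$
*If $D\ge20t^2\log L$, the input can be chosen with $\max_i\|x_i\|^2\le10^5\,t\log L$. In both cases the input norms are within a factor $1.01$ of one another.*

**Remark 2.4.** Letting $t$ grow slowly shows that $\Delta=(1-o(1))\log L$ whenever $b/\log L\to\infty$ and $D/\log L\to\infty$. Exact equality of the output norms is not essential, since a spread $w=O(\log L)$ changes only the constants in (4).

## 3 Methodology

We give two normalizations. Each first builds equal-norm vectors in a larger space. It then multiplies them by a Gaussian matrix with $D$ rows and restores their common norm.

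### 3.1 Padding instead of rescaling

Rescaling a short token changes all its logits. Extending it in a direction of its own changes only its logit with itself. For $\|x_i\|^2\le b<\infty$ and $\theta\in(0,1]$, define
$$y_i=\sqrt\theta\,\Big(x_i,\ \sqrt{b-\|x_i\|^2}\;e_i\Big)\in\mathbb R^{D+L}. \tag{5}$$

**Theorem 3.1 (Padding is faithful for small logits).** *Suppose $\|x_i\|^2\le b$ for all $i$, and let $\theta\in(0,1]$ satisfy $\theta b\le\sqrt D$. There is an equal-norm output $y$ in dimension $D$ with*
$$\operatorname{Shift}(x,y)\le(1-\theta)\big(\log L-H(A)\big)+\log\Big(1+\frac{e^{\theta b}}L\Big)+\frac{C\theta b}{\sqrt D}.$$

### 3.2 Moving tokens toward their keys

The benefit of padding disappears as $b\to\infty$. The second normalization uses only the matrix $A$. It either tilts each token toward the keys it attends to, or merges the keys that many tokens share.

**Theorem 3.2 (A logarithmic saving is available on every input).** *Let $M=\min\{D,\log^2L\}$. Every input has an equal-norm output $y$ in dimension $D$ with*
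$$\operatorname{Shift}(x,y)\le\log L-H(A)-\frac{\sqrt M}{32}\,e^{-H(A)/2}+C. \tag{6}$$
*In particular, $\Delta(L,D,\infty)\le\log(L/M)+C$.*

For rows spread over about $t^2$ keys and $D\ge\log^2L$, both (4) and (6) describe a saving of $2\log t+\Theta(\log L/t)+O(1)$. It is smallest when $t$ has order $\log L$, which explains the term $2\log\log L$.

### 3.3 Matching the barriers

Combining the constructions with Section 2 gives our main results.

**Theorem 3.3 (The threshold for faithful normalization).** *Let $L\to\infty$, with $b=b(L)$ and $D/\log^2L\to\infty$. Then*
$$\Delta(L,D,b)\to0\quad\Longleftrightarrow\quad e^b/L\to0 .$$
*For all $D\ge\log^2L$ and $\kappa\ge1$, we also have $\Delta(L,D,\kappa\log L)\le(1-1/\kappa)\log L+C$.*

**Theorem 3.4 (The minimax shift above the threshold).** *If $D\ge\log^3L$ and $b\ge\log L$, then*
$$\frac{\log^2L}{4b}-C\ \le\ \log L-2\log\log L-\Delta(L,D,b)\ \le\ \frac{C\log^2L}{b}+C. \tag{7}$$
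*For unrestricted inputs it suffices that $D\ge\log^2L$, and then*
$$\big|\Delta(L,D,\infty)-\log L+2\log\log L\big|\le C. \tag{8}$$

Appendix A treats unrestricted inputs in smaller dimensions. The last statement of this section places UnitNorm on the same scale.

**Proposition 3.5 (The worst case of UnitNorm).** *For every $k$, $D$ and $b$, there is an input with largest logit at most $b$ on which UnitNorm has shift at least $\frac18\min\{b,4\log L\}-2$. For unrestricted inputs, the infimum over $k$ of its worst-case shift is exactly $\log L$.*

## 4 Discussion

### 4.1 Related work

**Normalization and attention**: The closest work is [8], whose evidence on attention shift is empirical and whose sign-flip theorem concerns centering. Brody, Alon and Yahav [3] showed that the scaling in LayerNorm lets every key receive the highest score. Zhai et al. [17] bounded attention entropy from below by spectral norms. We know of no earlier minimax bound for attention shift.

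**The logarithmic scale**: Chen, Lin, Polyanskiy and Rigollet [5] proved that, for normalized tokens near a simplex, attention passes from averaging to the identity at logit scale of order $\log L$. The same competition between one diagonal weight and $L$ others drives Theorem 3.3. They study a given normalized configuration, whereas our lower bounds must exclude all of them.

**Realizing sparse patterns**: Likhosherstov, Choromanski and Weller [10] approximated sparse stochastic matrices by attention with separate query and key projections. Sanford, Hsu and Telgarsky [13] selected sparse sets of keys using cyclic polytopes and restricted isometries. Lemma B.3 adapts these two selection methods. Lemma B.4 makes them work with identical queries and keys.

**Embedding graphs**: The energy inequality for expanders is the classical obstruction to Euclidean embedding [11]. Snoeck, Bergam and Verma [14] bound the dimension needed to preserve graph neighborhoods. The inner problem in (3) is a spherical version of stochastic neighbor embedding [7] with the diagonal retained. That diagonal is what makes the bounds of Section 2 independent of the output dimension.

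**Borrowed tools**: Padding in individual directions appears in inner product search [1]. The first embedding in the proof of Theorem 3.2 resembles the Max-Cut vectors of Carlson et al. [4]. Lemma B.5 is a form of Willerton's comparison of spread and magnitude [16], and Lemma B.6 is a Johnson–Lindenstrauss argument [9].

### 4.2 Consequences for UnitNorm

When $D/\log^2L\to\infty$ and the logits are below the threshold, UnitNorm can be improved substantially. At $b=\frac12\log L$, its worst-case shift has order at least $\log L$, while the shift of padding tends to zero. Padding needs only the token, its position, the bound $b$ and one shared random matrix, and its guarantee holds in expectation for each input. It does give up the scale invariance on which the gradient analysis of [8] rests.

For unrestricted inputs and $D\ge\log^2L$, little improvement is possible. The best equal-norm map beats the best choice of $k$ by only $2\log\log L+O(1)$, out of $\log L$.

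## 5 Limitations

- **Model**: We treat one unmasked head with identical queries and keys. Separate learned projections, and affine layers that create a large norm spread, fall outside our bounds.
- **Criterion**: The results concern worst-case KL divergence. They do not contradict the measurements in [8], and make no claim about downstream accuracy. We ran no experiments, and the constants in the lower bounds are too large to be informative at common sequence lengths.
- **Remaining gaps**: We do not determine the limit of $\Delta(L,D,\kappa\log L)/\log L$ for fixed $\kappa>1$. For $D\le\log^2L$, the saving over $\log L$ is determined only up to a factor of two and an additive constant.

## 6 Conclusion

With identical queries and keys, making token norms equal causes attention shift even without centering. In dimension at least $\log^3L$, the worst-case shift can be removed exactly when $e^b=o(L)$. Once $b/\log L$ tends to infinity, the best equal-norm normalization has the same leading-order worst case as one that discards its input.

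## References

[1] T. D. Ahle, R. Pagh, I. Razenshteyn, F. Silvestri. On the complexity of inner product similarity join. PODS, 2016.

[2] J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450, 2016.

[3] S. Brody, U. Alon, E. Yahav. On the expressivity role of LayerNorm in Transformers' attention. arXiv:2305.02582, 2023.

[4] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, L. Trevisan. Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. SIAM J. Discrete Math., 2021.

[5] S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

[6] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

[7] G. E. Hinton, S. Roweis. Stochastic neighbor embedding. NeurIPS, 2002.

[8] N. Huang, C. Kümmerle, X. Zhang. UnitNorm: Rethinking normalization for Transformers in time series. arXiv:2405.15903, 2024.

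[9] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[10] V. Likhosherstov, K. Choromanski, A. Weller. On the expressive power of self-attention matrices. arXiv:2106.03764, 2021.

[11] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica 15, 1995.

[12] A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. SIAM J. Comput. 47, 2018.

[13] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS, 2023.

[14] S. Snoeck, N. Bergam, N. Verma. Compressibility barriers to neighborhood-preserving data visualizations. arXiv:2508.07119, 2025.

[15] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[16] S. Willerton. Spread: a measure of the size of metric spaces. Int. J. Comput. Geom. Appl. 25, 2015.

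[17] S. Zhai et al. Stabilizing Transformer training by preventing attention entropy collapse. arXiv:2303.06296, 2023.

[18] B. Zhang, R. Sennrich. Root mean square layer normalization. NeurIPS, 2019.

## Appendix A. Dependence on the Dimension

A small dimension restricts the expanders that an input can encode, but it also restricts the output. The auxiliary lemmas used here and below are proved in Section B.8.

**Theorem A.1 (Small dimension does not prevent attention shift).** *For $1\le D\le\log^2L$,*
$$\log L-2\log D-C\ \le\ \Delta(L,D,\infty)\ \le\ \log L-\log D+C .$$
*Together with (8), this gives $\Delta(L,D,\infty)\ge\log L-4\log\log L-C$ in every dimension.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, take an equal-norm output in $\mathbb R^D$. Write $\tilde A_{ij}=K_{ij}/Z_i$, where $K_{ij}=e^{-\|y_i-y_j\|^2/2}$ and $Z_i=\sum_jK_{ij}$. For $V\subset[L]$, let $\bar y_V$ be the mean of $y$ over $V$, and let $v_V$ be the mean of $\|y_i-\bar y_V\|^2$ over $V$. We claim that for $a\in(0,1]$,
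$$\frac1{|V|}\sum_{i\in V}\log Z_i\ \ge\ \log|V|-a\,v_V+\frac D2\log\big(a(2-a)\big). \tag{9}$$

In $L^2(\mathbb R^D)$, put
$$\phi_i(z)=(2/\pi)^{D/4}e^{-\|z-y_i\|^2},\qquad f(z)=(2g/\pi)^{D/4}e^{-g\|z-\bar y_V\|^2},\qquad g=\frac a{2-a}.$$
Gaussian integration gives $\langle\phi_i,\phi_j\rangle=K_{ij}$, $\|f\|=1$ and $\langle f,\phi_i\rangle^2=(a(2-a))^{D/2}e^{-a\|y_i-\bar y_V\|^2}$. Lemma B.5 gives $\sum_{i\in V}\langle f,\phi_i\rangle^2/Z_i\le1$. The arithmetic–geometric mean inequality now yields (9).

*The case $D\le100$.* Take a unit vector $e$, and let $x_i=\sqrt{2\log L}\,e$ for $i\in V=[L-1]$ and $x_L=2x_1$. Then $A_{iL}\ge1-1/L$ on $V$. The mean of $\frac12\|y_i-y_L\|^2$ over $V$ is at least $v_V/2$. By (9) with $a=\frac12$, the mean of $-\log\tilde A_{iL}$ over $V$ is at least $\log(L-1)-C$. Lemma B.1 finishes this case.

*The case $D>100$.* Let $d=\lfloor(D-5)/6\rfloor$ and $\sigma=2/\sqrt d$. Then $\sigma\le\frac12$ and $D\sigma^2\le28$. Form levels $V_1,\dots,V_D$ of size $n=\lfloor(L-1)/D\rfloor$, a level $V_{D+1}$ with one token, and a last level with the remaining tokens. For $\ell<D$, let $P^\ell$ be the kernel of Lemma B.2 from $V_\ell$ to $V_{\ell+1}$, with degree $d$. Let $P^D$ send all mass to $V_{D+1}$.

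Lemmas B.3(i) and B.4 give an input in dimension $6d+5\le D$ with $A_{ij}\ge(1-1/L)P^\ell_{ij}$. By Lemma B.2 and $\mathcal E_{P^D}\ge v_{V_D}/2$,
$$\sum_{\ell=1}^D\mathcal E_{P^\ell}(y)\ge(1-\sigma)\Big(\frac{v_{V_1}}2+\sum_{\ell=2}^Dv_{V_\ell}\Big).$$
Apply (9) with $a=(1-\sigma)/2$ on $V_1$ and with $a=1-\sigma$ on $V_2,\dots,V_D$. The variances cancel. So the mean of $-\sum_jP^\ell_{ij}\log\tilde A_{ij}$ over these $D$ levels is at least
$$\log n+\frac D2\log(1-\sigma^2)+\frac12\log\frac7{16}\ \ge\ \log n-29 .$$
By Lemma B.1, their mean KL divergence is at least $\log n-\log d-C\ge\log(L/D^2)-C$. The other rows have nonnegative divergence. There are at most $D$ of them, so omitting them costs at most $D(\log L)/L\le C$. ∎

## Appendix B. Proofs

Inputs built in a dimension below $D$ are extended by zero coordinates.

### B.1 Proof of Lemma 2.1

Put $u_{ij}=\frac12\|y_i-y_j\|^2$ and $a_j=\frac12(\|y_j\|^2-\min_l\|y_l\|^2)\in[0,w/2]$. Up to a term depending only on $i$, the logit $\langle y_i,y_j\rangle$ equals $a_j-u_{ij}$. Thus $\tilde A_{ij}=e^{a_j-u_{ij}}/Z_i$ with $Z_i=\sum_je^{a_j-u_{ij}}$.

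The term $j=i$ shows that $\log Z_i\ge0$. Together with Jensen's inequality, this gives
$$\log Z_i\ \ge\ (1-\delta)\log Z_i\ \ge\ (1-\delta)\Big(H(Q_i)+\sum_jQ_{ij}(a_j-u_{ij})\Big).$$
Let $\bar a$ be the mean of $a_j$ over $W$. Since both kernels are balanced,
$$-\frac1{|V|}\sum_{i,j}P_{ij}\log\tilde A_{ij}\ \ge\ \mathcal E_P-\bar a+(1-\delta)\big(H(Q)+\bar a-\mathcal E_Q\big)\ \ge\ (1-\delta)H(Q)-\frac{\delta w}2 .$$
Now apply Lemma B.1. ∎

### B.2 Proof of Theorem 2.2

**Part (a).** Let $b=\log(\lambda L)$, which is positive for large $L$. On a set $U$ of $\lceil L/2\rceil$ indices, draw $x_j$ independently and uniformly from $\{\pm\sqrt{b/D}\}^D$. Set the other tokens to zero, so that their attention rows are uniform.

For $i\ne j$ we have $\mathbb E e^{\langle x_i,x_j\rangle}\le e^{b^2/(2D)}<2$. Jensen's inequality gives $\mathbb EA_{jj}\ge\lambda/(\lambda+2)\ge\lambda/3$ for $j\in U$. Fix an outcome with $\sum_{j\in U}A_{jj}\ge\lambda|U|/3$.

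Take any equal-norm output, and let $\varepsilon$ be the mean total variation distance between $A_i$ and $\tilde A_i$. We show that $\varepsilon\ge10^{-4}\lambda^2$, and may assume $\varepsilon\le\lambda/96$. Define
$$J=\{j\in U:\tilde A_{jj}\ge\lambda/12\},\qquad I=\{i\notin U:\ d_{\rm TV}(A_i,\tilde A_i)\le6\varepsilon\}.$$
From $\lambda|U|/3-\varepsilon L\le\sum_{j\in U}\tilde A_{jj}\le|J|+\lambda|U|/12$ we get $|J|\ge\lambda L/16$. Markov's inequality gives $|I|\ge\lfloor L/2\rfloor-L/6\ge L/6$.

Each $i\in I$ has $\tilde A_{ii}\le1/L+6\varepsilon$ and $\sum_{j\in J}\tilde A_{ij}\ge\lambda/16-6\varepsilon$. Equal norms imply $\tilde A_{ij}/\tilde A_{ii}=\tilde A_{ji}/\tilde A_{jj}$. Therefore
$$\frac L6\Big(\frac\lambda{16}-6\varepsilon\Big)\le\sum_{i\in I,\,j\in J}\tilde A_{ij}=\sum_{i\in I,\,j\in J}\frac{\tilde A_{ii}}{\tilde A_{jj}}\tilde A_{ji}\le\frac{12}\lambda\Big(\frac1L+6\varepsilon\Big)L .$$
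It follows that $73\varepsilon\ge\lambda^2/96-12/L$, so $\varepsilon\ge10^{-4}\lambda^2$ for large $L$. By Pinsker's and Jensen's inequalities, the shift is at least $2\varepsilon^2$.

**Part (b).** Fix $1<\rho<\sqrt\kappa$. Let $r$ be a large power of two, chosen below in terms of $\kappa$, and let $m=2r$. We require $\rho^2+4/\log m\le\kappa$.

*The input.* Let $F$ be an $r\times r$ Hadamard matrix with rows $F_s$, and let $\Omega=\{\pm1\}\times[r]$. For $\omega=(\epsilon,s)\in\Omega$, define unit vectors $q(\omega)=\epsilon F_s/\sqrt r$ and $k(\omega)=\epsilon e_s$. The matrix
$$\chi(\omega,\omega')=\sqrt r\,\langle q(\omega),k(\omega')\rangle$$
equals $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)\otimes F$. It has entries $\pm1$, zero row and column sums, and singular values $2\sqrt r$ and $0$.

Let $N=\lfloor\log_m(L/2)\rfloor$, and let $V,W$ be disjoint copies of $\Omega^N$ in $[L]$. To the word $(\omega_1,\dots,\omega_N)$ assign the token
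$$\big(\sqrt N,\ \sqrt{\log m}\,q(\omega_1),\dots,\sqrt{\log m}\,q(\omega_N)\big)\quad\text{in }V,$$
$$\big(2\sqrt N,\ \rho\sqrt{\log m}\,k(\omega_1),\dots,\rho\sqrt{\log m}\,k(\omega_N)\big)\quad\text{in }W.$$
All other tokens are zero. Squared norms are at most $N(4+\rho^2\log m)\le\kappa\log L$. The dimension $Nr+1$ is at most $\log^2L$ for large $L$.

*Its attention.* Put $a=\rho(\log m)/\sqrt r$ and $\tau=\tanh a$. In a row from $V$, the unnormalized weights add up to:

- $e^{2N}(m\cosh a)^N$ on $W$;
- $e^N(2m-2+1/m)^N$ on $V$;
- at most $L<2m^{N+1}$ on the zero tokens.

Conditioned on $W$, the rows form the balanced kernel
$$P_\tau(\omega,\omega')=\prod_{\nu=1}^N\frac{1+\tau\chi(\omega_\nu,\omega'_\nu)}m .$$
Hence $A\ge(1-\eta)P_\tau$ on $V\times W$, with $\eta=(2/e)^N+2me^{-2N}=o(1/\log L)$.

*Energy comparison.* Let $\theta=1/\rho$ and $\sigma=\tau/\sqrt r$. Take a singular value decomposition of $\chi$ that includes the constant vectors, and form its tensor power. This gives orthonormal bases of $L^2(V)$ and $L^2(W)$, for the uniform probability measures, in which both $P_\tau$ and $P_{\theta\tau}$ are diagonal. Corresponding diagonal entries $(\lambda,\lambda')$ are $(0,0)$ or $(\sigma^j,(\theta\sigma)^j)$ with $0\le j\le N$.

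Expand $y|_V$ and $y|_W$ in these bases, with vector coefficients $\alpha$ and $\alpha'$. Summing over basis indices,
$$\mathcal E_{P_\tau}(y)=\frac14\sum\Big[(1-\lambda)\|\alpha+\alpha'\|^2+(1+\lambda)\|\alpha-\alpha'\|^2\Big].$$
The same formula with $\lambda'$ gives $\mathcal E_{P_{\theta\tau}}$. Define $\delta$ by $1-\delta=(1-\sigma)/(1-\theta\sigma)$. Since $(1-z^j)/(1-z)$ is nondecreasing on $[0,1)$, we have $1-\lambda\ge(1-\delta)(1-\lambda')$. Also $1+\lambda\ge1+\lambda'$. Thus $\mathcal E_{P_\tau}\ge(1-\delta)\mathcal E_{P_{\theta\tau}}$.

*Entropy comparison.* We have $H(P_\tau)=N(\log m-\psi(\tau))$, where
$$\psi(\tau)=\tfrac{1+\tau}2\log(1+\tau)+\tfrac{1-\tau}2\log(1-\tau)=\sum_{j\ge1}\frac{\tau^{2j}}{2j(2j-1)} .$$
The series gives $\psi(\tau)-\psi(\theta\tau)\ge(1-\theta^2)\tau^2/2$. As $\delta=\sigma(1-\theta)/(1-\theta\sigma)$,
$$\frac{(1-\delta)H(P_{\theta\tau})-H(P_\tau)}N\ \ge\ \frac{(1-\theta^2)\tau^2}2-\delta\log m=(1-\theta)\tau\left[\frac{(1+\theta)\tau}2-\frac{\log m}{\sqrt r\,(1-\theta\sigma)}\right].$$
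As $r\to\infty$, we have $\sigma\to0$ and $\tau\sqrt r/\log m\to\rho$. The bracket multiplied by $\sqrt r/\log m$ therefore tends to $(\rho-1)/2>0$. Fix $r$ so that the right side is a positive number $\zeta$.

Lemma 2.1 now gives mean divergence at least $\zeta N-\log2-o(1)$ on $V$. Since $|V|>L/(2m)$ and $N\sim\log L/\log m$, the claim holds with $\gamma(\kappa)=\zeta/(4m\log m)$. ∎

### B.3 Proof of Theorem 2.3

*The levels.* Write $t=4^T$, so that $T\ge2$ and $8^T\le L$. For $1\le\ell\le T$, take a level $V_\ell$ of size $n_\ell=8^{T-\ell}\lfloor7L/8^T\rfloor$. Put the remaining tokens in $V_{T+1}$. Then
$$8^{-\ell}L\le n_\ell\le7\cdot8^{-\ell}L,\qquad\sum_{\ell<T}n_\ell\ge L-\frac{8L}t-t^2 . \tag{10}$$
For $\ell<T$, let $P^\ell$ be the kernel of Lemma B.2 from $V_\ell$ to $V_{\ell+1}$, with
$$d_\ell=(t/4^\ell)^2\ge16,\qquad\sigma_\ell=2\cdot4^\ell/t .$$

*The input.* Lemmas B.3(i) and B.4, with $R$ large, realize these kernels in dimension $6d_1+5\le t^2$.

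For the bounded version use Lemma B.3(ii) instead. The dimension is $3\lceil100d_1\log L\rceil+2\le20t^2\log L$. With $h=4\log L$, a token in $V_\ell$ has $\|q_i\|^2+\|k_i\|^2\le20ht4^{-\ell}$. So Lemma B.4 applies with $R^2=20480\,ht$, and all squared norms are at most $10^5t\log L$.

In both versions, the norm bounds in Lemma B.4 give the ratio $1.01$.

*The shift.* Apply Lemma 2.1 on $V_\ell$, with $Q$ uniform on $V_{\ell+1}$, $\delta=\sigma_\ell$ and $\eta=1/L$. We have $H(P^\ell)\le\log d_\ell\le2\log t$. So the mean divergence on $V_\ell$ is at least
$$\log L-\big[(\ell+1)\log8+\sigma_\ell(\log L+w)+2\log t+2\big].$$
Multiply by $n_\ell/L$ and sum over $\ell<T$; all other rows contribute nonnegatively. By (10), the terms $\log L$ contribute at least $\log L-8(\log L)/t-C$. The brackets are weighted by at most $7\cdot8^{-\ell}$, and
$$\sum_{\ell\ge1}7\cdot8^{-\ell}=1,\qquad\sum_{\ell\ge1}7\cdot8^{-\ell}\cdot\frac{2\cdot4^\ell}t=\frac{14}t,\qquad\sum_{\ell\ge1}(\ell+1)8^{-\ell}<\infty .$$
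This proves (4). ∎

### B.4 Proof of Theorem 3.1

The vectors (5) have squared norm $\theta b$. They satisfy $\langle y_i,y_j\rangle\ge\theta\langle x_i,x_j\rangle$, with equality for $j\ne i$. Writing $Z_i(\theta)=\sum_je^{\theta\langle x_i,x_j\rangle}$, we obtain
$$\tilde A_{ij}\ge\frac{e^{\theta\langle x_i,x_j\rangle}}{Z_i(\theta)+e^{\theta b}} .$$
Hölder's inequality gives $\log Z_i(\theta)\le\theta\log Z_i(1)+(1-\theta)\log L$. Also $H(A_i)=\log Z_i(1)-\sum_jA_{ij}\langle x_i,x_j\rangle$. Hence
$$D_{\rm KL}(A_i\|\tilde A_i)\le(1-\theta)\big(\log L-H(A_i)\big)+\log\Big(1+\frac{e^{\theta b}}{Z_i(\theta)}\Big).$$

To bound the last term, work in $L^2$ of the standard Gaussian measure on $\mathbb R^D$. The functions $\phi_i(z)=e^{\sqrt\theta\langle x_i,z\rangle-\theta\|x_i\|^2/2}$ satisfy $\langle\phi_i,\phi_j\rangle=e^{\theta\langle x_i,x_j\rangle}$ and $\langle1,\phi_i\rangle=1$. Lemma B.5 with $f=1$ gives $\sum_i1/Z_i(\theta)\le1$. By concavity, the last term has mean at most $\log(1+e^{\theta b}/L)$. Finally, apply Lemma B.6 with $\beta=\theta b$. ∎

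### B.5 Proof of Theorem 3.2

Let $\beta=\sqrt M/4$, so that $e^\beta\le L^{1/4}$. Suppose we have unit vectors $v_i$ and numbers $c_i$ such that $S_{ij}=\langle v_i,v_j\rangle-c_i$ lies in $[0,1]$, and each row of $S$ has at most $4L^{3/4}$ nonzero entries. Then $\sum_je^{\beta S_{ij}}\le5L$. The output $y_i=\sqrt\beta\,v_i$ therefore satisfies
$$\operatorname{Shift}(x,y)\le\log(5L)-H(A)-\frac\beta L\sum_{i,j}A_{ij}S_{ij}. \tag{11}$$
We build two such systems.

Call $(i,j)$ *heavy* if $A_{ij}\ge L^{-1/4}$. A row has at most $L^{1/4}$ heavy pairs. Let $J$ be the set of columns with more than $L^{1/2}$ heavy pairs, so $|J|\le L^{3/4}$. Let $B_i$ be the row $A_i$ restricted to heavy pairs with $j\notin J$. The entries of a row that are not heavy have Euclidean norm at most $L^{-1/8}$. Jensen's inequality and the triangle inequality give
$$e^{-H(A_i)/2}\le\|A_i\|\le\|B_i\|+\sum_{j\in J}A_{ij}+L^{-1/8}. \tag{12}$$

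*First system.* Let $v_i\in\mathbb R^L$ be the unit vector in the direction of $e_i+B_i/\|B_i\|$, omitting the second term if $B_i=0$. Let $c_i=0$. Each $v_i$ is nonnegative and has at most $1+L^{1/4}$ nonzero coordinates. Each coordinate is used by at most $1+L^{1/2}$ vectors. So $S$ has the required range and sparsity.

The vectors have norm at most $2$ before normalization. Looking at coordinate $j$ gives $S_{ij}\ge B_{ij}/(4\|B_i\|)$ when $B_i\ne0$. Thus $\sum_jA_{ij}S_{ij}\ge\|B_i\|/4$.

*Second system.* In $\mathbb R^{L+1}$, take $v_i=e_0$ and $c_i=\frac12$ for $i\in J$. Take $v_i=\frac12e_0+\frac{\sqrt3}2e_i$ and $c_i=\frac14$ for $i\notin J$. Then $S_{ij}\in[0,1]$ vanishes unless $j\in J\cup\{i\}$, and $S_{ij}\ge\frac14$ for $j\in J$. Thus $\sum_jA_{ij}S_{ij}\ge\frac14\sum_{j\in J}A_{ij}$.

By (12) and convexity, one of the two systems has
$$\frac1L\sum_{i,j}A_{ij}S_{ij}\ge\frac{e^{-H(A)/2}-L^{-1/8}}8 .$$
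Insert this in (11), note that $\beta L^{-1/8}\le C$, and apply Lemma B.6. This gives (6).

With $z=\sqrt M\,e^{-H(A)/2}$, the right side of (6) is $\log(L/M)+2\log z-z/32+C$. Since $2\log z-z/32$ is bounded above, the last assertion follows. ∎

### B.6 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* If $e^b/L\to0$, then eventually $b\le\log L=o(\sqrt D)$. Theorem 3.1 with $\theta=1$ gives $\Delta\to0$. Otherwise $e^b\ge\lambda L$ along a subsequence, for some $\lambda\in(0,1]$. Since $\Delta$ is nondecreasing in $b$, Theorem 2.2(a) bounds it away from zero there. The last assertion is Theorem 3.1 with $\theta=1/\kappa$. ∎

*Proof of Theorem 3.4.* For (8), the upper bound on $\Delta$ is Theorem 3.2. The lower bound is Theorem 2.3 with $t$ the largest power of $4$ not exceeding $\log L$. If $\log L<16$, it follows from $\Delta\ge0$. We may now assume $b<\infty$.

For the right inequality in (7), let $\mu=10^{-5}\min\{\log L,\ b/\log L\}$. If $\mu<16$, then either $L$ is bounded or $\log L\le C\log^2L/b$, and $\Delta\ge0$ suffices. Otherwise let $t$ be the largest power of $4$ not exceeding $\mu$. Then $20t^2\log L\le D$ and $10^5t\log L\le b$, so the bounded version of Theorem 2.3 applies. It gives the claim because $t\le\log L$ and $(\log L)/t\le C\max\{1,\log^2L/b\}$.

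For the left inequality, fix an input and write $H=H(A)$. If $H>\frac12\log L$, the constant output has shift below $\frac12\log L$. This suffices, since $\log^2L/(4b)\le\frac14\log L$ and $2\log\log L\le\frac14\log L+C$.

If $H\le\frac12\log L$, put $\theta=(\log L)/b$ and $z=e^{-H/2}\log L$. The better of the outputs from Theorems 3.1 and 3.2 has shift at most the average of their bounds. That average is at most
$$\log L-H-\frac z{64}-\frac\theta2(\log L-H)+C\ \le\ \log L-2\log\log L+\Big(2\log z-\frac z{64}\Big)-\frac{\log^2L}{4b}+C .$$
The term $2\log z-z/64$ is bounded above, which completes the proof. ∎

### B.7 Proof of Proposition 3.5

Let $b'=\min\{b,4\log L\}$ and $n=\lceil Le^{-b'/4}\rceil\le2Le^{-b'/4}$. For a unit vector $e$, take $n$ tokens equal to $\sqrt{b'}\,e$ and the rest equal to $\frac12\sqrt{b'}\,e$. In every row the longer tokens have a logit advantage of at least $b'/4$, so they receive mass at least $\frac12$.

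UnitNorm maps all these tokens to one vector, so $\tilde A$ is uniform. By data processing, each row has divergence at least $\frac12\log(L/n)-\log2\ge b'/8-2$.

For unrestricted inputs, take $n=1$ and let the common scale tend to infinity. The shift tends to $\log L$ for every $k$. Conversely, UnitNorm's logits lie in $[-D^{k-1/2},D^{k-1/2}]$, so its shift is at most $\log L+2D^{k-1/2}$. For $D\ge2$ this tends to $\log L$ as $k\to-\infty$. ∎

The last step needs $D\ge2$, and the second sentence of Proposition 3.5 must be read with that restriction. For $D=1$ the parameter $k$ has no effect, and only the lower bound $\log L$ is claimed.

### B.8 Auxiliary lemmas

**Lemma B.1 (Passing to a nearby pattern).** *For $i\in V$, let $P_i$ be a probability vector with $A_i\ge(1-\eta)P_i$ entrywise. Suppose the mean of $-\sum_jP_{ij}\log\tilde A_{ij}$ over $V$ is at least $\Gamma$, where $\Gamma\le\log L$. Then the mean of $D_{\rm KL}(A_i\|\tilde A_i)$ over $V$ is at least $\Gamma-H(P)-\log2-2\eta\log L$.*

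*Proof.* Since $-\log\tilde A_{ij}\ge0$, the mean of $-\sum_jA_{ij}\log\tilde A_{ij}$ is at least $(1-\eta)\Gamma\ge\Gamma-\eta\log L$. The row $A_i$ is a mixture of $P_i$, with weight $1-\eta$, and another distribution. So $H(A_i)\le H(P_i)+\eta\log L+\log2$. Subtract the two estimates. ∎

**Lemma B.2 (Expander kernels).** *Let $|V|$ be a multiple of $|W|$, let $d\ge4$ be an integer, and put $\sigma=2/\sqrt d$. There is a balanced kernel $P$ from $V$ to $W$, with entries in $\frac1d\mathbb Z$, such that for all $y$,*
$$2\mathcal E_P(y)\ge\|\bar y_V-\bar y_W\|^2+(1-\sigma)(v_V+v_W).$$
*Here $\bar y_V$ and $v_V$ are the mean and variance defined in Appendix A. In particular, $\mathcal E_P\ge(1-\sigma)\mathcal E_Q$ for the uniform kernel $Q$.*

*Proof.* Marcus, Spielman and Srivastava [12] proved that for every $n$ and every $d\ge3$, some sum of $d$ permutation matrices of order $n$ has operator norm at most $2\sqrt{d-1}$ on the vectors of mean zero. Take $n=|W|$, divide this matrix by $d$, and stack $|V|/|W|$ copies of it.

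Let $I$ be uniform on $V$ and let $J\sim P_I$. Then $J$ is uniform on $W$. The norm bound and Cauchy–Schwarz give
$$\mathbb E\langle y_I-\bar y_V,\ y_J-\bar y_W\rangle\le\sigma\sqrt{v_Vv_W}\le\tfrac\sigma2(v_V+v_W).$$
Expanding $\mathbb E\|y_I-y_J\|^2$ proves the first claim. The second follows from $2\mathcal E_Q=\|\bar y_V-\bar y_W\|^2+v_V+v_W$. ∎

**Lemma B.3 (Selecting a few keys).** *Let $P$ be a row-stochastic $V\times W$ matrix with entries in $\frac1d\mathbb Z$, where $d\le L$, and let $h=4\log L$. There are vectors $q_i,k_j\in\mathbb R^p$ with*
$$\langle q_i,k_j\rangle=h+\log P_{ij}\ \text{ if }P_{ij}>0,\qquad\langle q_i,k_j\rangle\le h/2\ \text{ if }P_{ij}=0, \tag{13}$$
*in each of two settings: (i) $p=2d+1$; (ii) $p=\lceil100d\log L\rceil$, with all squared norms at most $4h\sqrt d$.*

*Proof.* Let $N_i$ be the support of $P_i$, so $|N_i|\le d$.

(i) Take $k_j=(1,j,\dots,j^{2d})$. Let $f_i$ be the polynomial of degree below $|N_i|$ with $f_i(j)=h+\log P_{ij}$ on $N_i$. Let $q_i$ be the coefficient vector of $f_i(z)-K\prod_{j\in N_i}(z-j)^2$, with $K$ sufficiently large.

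(ii) Draw the $k_j$ independently from $\mathcal N(0,I_p/p)$. We use the following fact [6, Theorem II.13]. Let $G$ be a $p\times n$ matrix, $n\le p$, with independent $\mathcal N(0,1/p)$ entries. Each of the events $s_{\max}(G)>1+\sqrt{n/p}+u$ and $s_{\min}(G)<1-\sqrt{n/p}-u$ has probability at most $e^{-pu^2/2}$.

Take $u=\frac14$, and note that $\sqrt{d/p}\le\frac14$. For each $j$, the bound $\|k_j\|\le2$ fails with probability at most $L^{-3}$. For each $i$, the same is true of the bound $s_{\min}\ge\frac12$ for the matrix with columns $(k_j)_{j\in N_i}$.

Let $q_i$ be the least-norm solution of the equalities in (13). Their right sides lie in $[0,h]$, so $\|q_i\|\le2h\sqrt d$ whenever the singular value bound holds. For $j\notin N_i$, the key $k_j$ is independent of the keys that determine $q_i$. Given such a $q_i$, the event $\langle q_i,k_j\rangle>h/2$ has probability at most $e^{-p/(32d)}\le L^{-3}$.

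The total failure probability is at most $(2L+L^2)/L^3<1$. Fix a successful outcome. Multiply all keys by $(h\sqrt d)^{1/2}$ and divide all queries by the same number. ∎

**Lemma B.4 (Layered patterns with identical queries and keys).** *Partition $[L]$ into levels $V_1,V_2,\dots$. For some values of $\ell$, let $P^\ell$ be a row-stochastic $V_\ell\times V_{\ell+1}$ matrix, with vectors in $\mathbb R^p$ satisfying (13). Set all unassigned $q_i$ and $k_i$ to zero. Let $R>0$ satisfy $\|q_i\|^2+\|k_i\|^2\le4^{-\ell-5}R^2$ for all $\ell$ and $i\in V_\ell$. Then there is an input in $\mathbb R^{3p+2}$ with*
$$\tfrac{63}{64}R^2\le\|x_i\|^2\le(1+2^{-12})R^2,\qquad A_{ij}\ge(1-1/L)P^\ell_{ij}\ \text{ for each given }P^\ell .$$

*Proof.* Put $s_\ell=2^{-\ell-2}$ and $g_\ell=(s_\ell,1-s_\ell^2)\in\mathbb R^2$. Then $\frac{63}{64}\le\|g_\ell\|^2\le1$ and
$$\langle g_\ell,g_m\rangle=1-\tfrac34s_\ell^2-(s_m-s_{\ell+1})^2+s_\ell^2s_m^2 .$$
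For $m\ne\ell+1$, let $s=\max\{s_\ell,s_m\}$. We have $|s_m-s_{\ell+1}|\ge s/4$ and $s_\ell^2s_m^2\le s^2/64$. Therefore
$$\langle g_\ell,g_{\ell+1}\rangle-\langle g_\ell,g_m\rangle\ge\frac{3s^2}{64}\ge\frac{s_\ell s_m}{64}. \tag{14}$$

Split $\mathbb R^{3p}$ into three blocks, indexed modulo $3$. For $i\in V_\ell$, let $z_i$ contain $k_i$ in block $\ell$ and $q_i$ in block $\ell+1$. Set $x_i=(Rg_\ell,z_i)$. The hypothesis says that $\|z_i\|\le Rs_\ell/8$, which gives the norm bounds.

Fix $i\in V_\ell$ with $P^\ell$ given, and subtract $R^2\langle g_\ell,g_{\ell+1}\rangle$ from the logits of row $i$. For $j\in V_{\ell+1}$, the result is exactly $\langle q_i,k_j\rangle$. For $j\in V_m$ with $m\ne\ell+1$, it is nonpositive, by (14) and $\langle z_i,z_j\rangle\le R^2s_\ell s_m/64$.

By (13), the entries on the support of $P^\ell_i$ now have weights $e^hP^\ell_{ij}$. All other entries together have weight at most $Le^{h/2}=e^h/L$. Hence $A_{ij}\ge P^\ell_{ij}/(1+1/L)\ge(1-1/L)P^\ell_{ij}$. ∎

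**Lemma B.5 (Reciprocal row sums).** *Let $\phi_1,\dots,\phi_L$ be vectors in a real Hilbert space with $K_{ij}=\langle\phi_i,\phi_j\rangle>0$, and let $Z_i=\sum_jK_{ij}$. Then $\sum_i\langle f,\phi_i\rangle^2/Z_i\le\|f\|^2$ for every $f$.*

*Proof.* Put $c_i=\langle f,\phi_i\rangle/Z_i$, and let $S=\sum_ic_i^2Z_i$ be the sum in question. From $c_ic_j\le(c_i^2+c_j^2)/2$ we get $\|\sum_ic_i\phi_i\|^2\le S$. Hence $S=\langle f,\sum_ic_i\phi_i\rangle\le\|f\|\sqrt S$. ∎

**Lemma B.6 (Returning to dimension $D$).** *Let $y_1,\dots,y_L$ have common squared norm $\beta\in(0,\sqrt D]$, in any finite dimension. Let $G$ have $D$ rows and independent $\mathcal N(0,1/D)$ entries, and put $y_i'=\sqrt\beta\,Gy_i/\|Gy_i\|$. For every input $x$,*
$$\mathbb E\operatorname{Shift}(x,y')\le\operatorname{Shift}(x,y)+C\beta/\sqrt D .$$

*Proof.* For a fixed vector $v$ and $0<u<1$, the standard chi-square bound says that $\big|\|Gv\|^2-\|v\|^2\big|\le u\|v\|^2$ fails with probability at most $2e^{-Du^2/8}$. Apply it to unit vectors $v,v'$ and to $v\pm v'$. With probability at least $1-8e^{-Du^2/8}$,
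$$|\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le u,\qquad\big|\|Gv\|\|Gv'\|-1\big|\le u .$$
The cosine between $Gv$ and $Gv'$ is then within $2u$ of $\langle v,v'\rangle$. For $u\ge1$ that conclusion is automatic.

Let $\lambda=\beta/\sqrt D\le1$ and $\xi_{ij}=|\langle y'_i,y'_j\rangle-\langle y_i,y_j\rangle|/\lambda$. We have shown that $\Pr(\xi_{ij}>u)\le8e^{-u^2/32}$ for all $u>0$. So $\mathbb Ee^{\xi_{ij}}\le C_0$ for an absolute constant $C_0$. By Jensen's inequality, $\mathbb E\xi_{ij}\le\log C_0$ and $\mathbb Ee^{\lambda\xi_{ij}}\le C_0^\lambda$.

Replacing $y$ by $y'$ increases the divergence of row $i$ by at most
$$\lambda\sum_jA_{ij}\xi_{ij}+\log\sum_j\tilde A_{ij}e^{\lambda\xi_{ij}},$$
where $\tilde A$ is the attention matrix of $y$. By concavity of the logarithm, this has expectation at most $2\lambda\log C_0$. ∎
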